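# Why Stronger Triggers Backfire: A Convexity Proof of the Finite Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backdoor planted with a stronger trigger can be a weaker attack. For convex losses on high-dimensional Gaussian mixtures, Flynn, Yaron Goldhirsh, Keating and Seroussi showed that the learned weight on the trigger peaks at a finite trigger strength $\alpha$ and then decays at explicit rates. Their proof analyses a five-parameter fixed-point system obtained from approximate message passing. We prove the same theorem directly from the training objective. Once the weight on the trigger is fixed, the trigger acts only as an intercept on the poisoned samples. The problem therefore reduces to one convex function of two real variables, and both decay rates follow from a single comparison of its values. The argument also gives convergence uniformly in $\alpha$ and shows that the rates are sharp.

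## 1 Introduction

A classifier trained on data from untrusted sources can be given a *backdoor* [7]. The adversary adds a trigger $\alpha v$ to some training samples and relabels them, so that the trigger later changes the model's predictions. For a linear classifier $\hat\theta$, a test trigger of fixed size moves the score in proportion to the *trigger alignment* $v^\top\hat\theta$.

Flynn, Yaron Goldhirsh, Keating and Seroussi [6] found that stronger training triggers eventually backfire. Their general theorem on this effect is [6, Proposition 6]: for decreasing convex losses in the proportional regime, the alignment is maximised at a finite $\alpha^\star$. It decays as $O(\alpha^{-\epsilon/(2+\epsilon)})$ for losses with polynomial tails and as $O(\log\alpha/\alpha)$ for losses with exponential tails. The proof starts from the full asymptotic distribution of $\hat\theta$, although the conclusion concerns one coordinate. *Can the peak be read off from the training objective itself?*

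### 1.1 Our contributions

We show that it can, under the hypotheses of [6].

**(i) A direct proof** (Section 3.1). We minimise out every coordinate except the alignment. The resulting convex function is even in the alignment and saturates in the intercept. These two facts give both rates through the one-line inequality (7).

**(ii) Two extensions** (Section 3.2). The convergence is uniform over all $\alpha\ge0$, so the trained classifier itself has a finite peak with high probability. Both rates are attained.

### 1.2 Related work

**Backdoor attacks.** Flynn and Granziol [5] analysed a poisoned ridge regression in high dimensions, and [6] passed to general covariances and convex losses. Seddik and Seddik [12] treat a quadratic neuron under the population squared loss. The closest work is [6], which contains the only earlier proof of the theorem that we know. We take two ideas from it: the norm bound from the regulariser, and the comparison with a classifier trained without the poisoned samples, used there for the population risk.

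**High-dimensional proportional regime.** The Gaussian proxy in [6] comes from Loureiro et al. [10], who use approximate message passing. We instead locate a scalar statistic as the optimiser of a concentrated profile function, as Chatterjee [3] did for constrained least squares. Passing from convex functions to their minimisers is classical [8]. Our leave-one-out comparison is of the kind used in [2, 4]. The slicing of the spectrum in Appendix A is borrowed from the usual proof of the Weyl–von Neumann theorem [9, Chapter X].

## 2 Setting and notation

**Poisoning model.** We use the mixture model of [6], with labels absorbed into the features. Fix a poisoning fraction $\phi\in(0,\frac12)$, a mean $\mu\in\mathbb R^p$, a covariance $C\succeq0$ and a unit vector $v$. For $i\le n$, let $\chi_i\sim\mathrm{Bernoulli}(\phi)$ and $\xi_i\sim\mathcal N(0,I_p)$, all independent. The samples are

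$$z_i=w_i+\alpha\chi_i v,\qquad w_i=(1-2\chi_i)\mu+C^{1/2}\xi_i,\qquad\alpha\ge0. \tag{1}$$

Clean samples ($\chi_i=0$) have mean $\mu$, and poisoned samples have mean $\alpha v-\mu$.

**Empirical risk minimisation (ERM).** For fixed $\lambda>0$, let $\hat\theta(\alpha)$ minimise

$$\mathcal L_n(\theta)=\frac1n\sum_{i=1}^nL(z_i^\top\theta)+\frac\lambda2\|\theta\|^2. \tag{2}$$

**Assumption 1 (Proportional asymptotics).** As $n\to\infty$, we have $p/n\to\kappa\in(0,\infty)$, while $\|C\|$ and $\|\mu\|$ stay bounded.

**Assumption 2 (Trigger orthogonality).** For every integer $k\ge0$, $v^\top C^k\mu\to0$.

**Assumption 3 (Loss regularity).** $L$ is differentiable, convex, strictly decreasing and non-negative. For some $C_1,C_2,\epsilon>0$,

$$|L'(x)|\le e^{C_1(|x|+1)}\quad(x<0),\qquad |L'(x)|\le \frac{C_2}{x^{1+\epsilon}+1}\quad(x>0).$$

These are the assumptions of [6], except that we do not need strict convexity.

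**Notation.** Matrix norms are operator norms, and $x_-=\max(-x,0)$. The letter $K$ denotes constants independent of $n$ and $\alpha$, which may change between occurrences. Subtracting a constant from $L$ does not change $\hat\theta$, so we take $\inf L=0$. Then

$$L(x)=\int_x^\infty|L'(y)|\,dy,\qquad L(x)+|L'(x)|\le Ke^{C_1x_-}. \tag{3}$$

Since $\mathcal L_n(\hat\theta)\le\mathcal L_n(0)$, we always have $\|\hat\theta\|\le B:=\sqrt{2L(0)/\lambda}$.

### 2.1 The profile of the ERM objective

Write $\theta=u+sv$ with $u\perp v$. The margin of sample $i$ is $w_i^\top\theta+\alpha s\chi_i$, so the trigger adds the intercept $\alpha s$ to each poisoned margin. We treat this intercept as a separate variable $b$. With $U=\{u\perp v:\|u\|\le B\}$, define the *profile*

$$V_n(s,b)=\min_{u\in U}\Big\{\frac1n\sum_{i=1}^nL\big(w_i^\top(u+sv)+b\chi_i\big)+\frac\lambda2\|u\|^2\Big\}. \tag{4}$$

It is convex on $\mathbb R^2$, being a partial minimum of a jointly convex function. It is non-increasing in $b$ and does not involve $\alpha$. The component of $\hat\theta$ orthogonal to $v$ lies in $U$, so

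$$v^\top\hat\theta(\alpha)=\operatorname*{arg\,min}_{s\in\mathbb R}\ \hat G_\alpha(s),\qquad \hat G_\alpha(s):=V_n(s,\alpha s)+\frac\lambda2s^2. \tag{5}$$

## 3 Main results

The mechanism is visible in (5). Weight $s$ on the trigger costs regularisation, and its only benefit is the intercept $\alpha s$. A small intercept always helps, so the alignment is positive. The benefit saturates, so when $\alpha$ is large a small $s$ obtains nearly all of it.

### 3.1 Trigger alignment peaks at a finite strength

**Theorem 1 (Finite peak).** *Suppose Assumptions 1–3 hold. Every sequence of sample sizes tending to infinity has a subsequence along which*

$$v^\top\hat\theta(\alpha)\to g(\alpha)\quad\text{in probability, for every }\alpha\ge0.$$

*The function $g$ is deterministic and continuous, with $g(0)=0$ and $g(\alpha)>0$ for $\alpha>0$. For $\alpha\ge2$, with $K$ independent of the subsequence:*

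*(i) $g(\alpha)\le K\alpha^{-\epsilon/(2+\epsilon)}$;*

*(ii) if $|L'(x)|\le C_3e^{-C_4x}$ for $x>0$, with $C_4>0$, then $g(\alpha)\le K\log\alpha/\alpha$.*

*In particular, $g$ is maximised at some $\alpha^\star\in(0,\infty)$.*

**Remark 1 (The formulation in [6]).** Let $h_n(\alpha)$ be any deterministic numbers with $v^\top\hat\theta(\alpha)-h_n(\alpha)\to0$ in probability. Theorem 1 shows that $\mathbb E[v^\top\hat\theta(\alpha)]$ is one such choice, and that every choice equals $g(\alpha)+o(1)$ along the subsequence. Proposition 6 of [6] is phrased for $h_n=\mathbb E[v^\top\tilde\theta]$, where $\tilde\theta$ is the Gaussian proxy. Its last sentence, that this $h_n$ is such a choice, restates the property by which the proxy is introduced there. We need that property only to translate Theorem 1 into their notation.

The assumptions do not force the spectrum of $C$ to converge, which is why subsequences appear. If $h_n$ has a limit, as the notation of [6] presupposes, that limit is $g$. In every case, $\liminf_n h_n(\alpha)>0$ for $\alpha>0$, and $\limsup_n h_n(\alpha)$ satisfies (i) and (ii).

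The proof uses three properties of the profile.

**Lemma 2 (Limiting profile).** *Under Assumptions 1–3, every sequence of sample sizes tending to infinity has a subsequence along which $\mathbb EV_n\to V$ and $V_n\to V$ in probability, pointwise on $\mathbb R^2$. The limit $V$ is a finite convex function with the following properties.*

*(a) Saturation. For $|s|\le2B$ and $0\le b\le b'$,*
$$V(s,b)-V(s,b')\le T(b):=L(b/2)+Ke^{-b}.$$

*(b) Symmetry. $V(-s,b)=V(s,b)$.*

*(c) Initial descent. For each $\alpha>0$, the function $s\mapsto V(s,\alpha s)$ has a negative right derivative at $0$.*

*Proof sketch.* Deleting one sample changes $V_n$ by order $1/n$, which gives concentration. For (a), insert in (4) the minimiser obtained without the poisoned samples. For (b), suppose first that $v^\top C^k\mu=0$ exactly. The reflection in $\operatorname{span}\{C^k\mu:k\ge0\}$ then preserves the law of the $w_i$ and sends $v$ to $-v$. Under Assumption 2, an approximate reflection does the same in the limit. For (c), insert the minimiser for $(0,0)$ at $(\pm s,\alpha s)$ and average, so that only the intercept contributes to first order. The full proof is in Appendix A.

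*Proof of Theorem 1.* Work along the subsequence of Lemma 2, and let $g(\alpha)$ be the unique minimiser of the strongly convex function

$$G_\alpha(s):=V(s,\alpha s)+\frac\lambda2s^2. \tag{6}$$

**Convergence and continuity.** Fix $\alpha$ and $\delta>0$, and write $g=g(\alpha)$. We have $G_\alpha(g\pm\delta)>G_\alpha(g)$. Any convex function close enough to $G_\alpha$ at these three points therefore has its minimiser within $\delta$ of $g$. Applied to $\hat G_\alpha$, this gives $v^\top\hat\theta(\alpha)\to g$ in probability, and hence $|g|\le B$. Applied to $G_{\alpha'}$ as $\alpha'\to\alpha$, it gives continuity.

**Sign.** By (b), $G_0$ is even, so $g(0)=0$. For $\alpha>0$, (c) shows that $G_\alpha$ has a negative right derivative at $0$, so $g(\alpha)>0$.

**Decay.** The function $V(\cdot,b)$ is even and convex, hence non-decreasing on $[0,\infty)$. For $0\le t\le g$, the optimality of $g$, this monotonicity and (a) give, in turn,

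$$\frac\lambda2(g^2-t^2)\ \le\ V(t,\alpha t)-V(g,\alpha g)\ \le\ V(t,\alpha t)-V(t,\alpha g)\ \le\ T(\alpha t). \tag{7}$$

Thus $g^2\le t^2+2T(\alpha t)/\lambda$ for every $t\ge0$, the case $t>g$ being trivial.

By (3), $T(b)\le Kb^{-\epsilon}$, and the choice $t=\alpha^{-\epsilon/(2+\epsilon)}$ gives (i). In case (ii), $T(b)\le Ke^{-cb}$ with $c=\min(1,C_4/2)$, and we choose $t=2\log\alpha/(c\alpha)$.

So $g$ is continuous, positive on $(0,\infty)$ and tends to $0$ at both ends. It therefore attains its maximum in $(0,\infty)$. ∎

### 3.2 Uniform convergence and sharp rates

The next two results go beyond [6] and are not used for Theorem 1. They are proved in Appendix B.

**Proposition 3 (The trained classifier peaks).** *Along the subsequence of Lemma 2,*
$$\sup_{\alpha\ge0}|v^\top\hat\theta(\alpha)-g(\alpha)|\to0\quad\text{in probability}.$$
*Along the full sequence, $\alpha\mapsto v^\top\hat\theta(\alpha)$ attains its maximum in $(0,\infty)$ with probability tending to one, and $\alpha\mapsto\mathbb E[v^\top\hat\theta(\alpha)]$ does so for all large $n$.*

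**Proposition 4 (Matching lower bounds).** *Suppose also that $L'$ is Lipschitz, and let $c,C_5>0$.*

*(i) If $|L'(x)|\ge cx^{-1-\epsilon}$ for large $x$, then $g(\alpha)=\Omega(\alpha^{-\epsilon/(2+\epsilon)})$ as $\alpha\to\infty$.*

*(ii) If $|L'(x)|\ge ce^{-C_5x}$ for large $x$, then $g(\alpha)=\Omega(\log\alpha/\alpha)$.*

*In particular, $g(\alpha)=\Theta(\log\alpha/\alpha)$ for the logistic loss.*

## 4 Comparing the two proofs

The proof in [6] first imports from [10] the asymptotic law of $\hat\theta$, described by five coupled scalar equations. It then bounds the variance parameter, separates the two mean margins, and compares a proximal map with $L'$. For each of the two tail classes, it estimates a Gaussian integral and solves a self-consistent inequality for the poisoned margin.

Our proof needs no message passing, fixed-point equations, proximal maps or resolvents. Beyond basic analysis, its inputs are the Efron–Stein inequality and the bound on the norm of a Gaussian matrix. The two tail classes differ only in the choice of $t$ in (7).

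The existence of a peak also requires that the limit be continuous in $\alpha$ and that positivity survive as $n\to\infty$. In [6], continuity is taken as given and positivity is read from the sign of a fixed-point parameter. Here both are proved for the limit.

## 5 Conclusion and limitations

The finite peak and its decay rates follow from the convexity, symmetry and saturation of a two-variable profile. We never compute this profile, so numerical predictions of $g$ or $\alpha^\star$ still require the fixed-point system. We have not revisited the separate results of [6] on squared-loss formulas and on the population risk.

**Future work.** Neither proof shows that the peak is unique for a general loss. By (6), this is now a question about a single convex function on the plane.

## Appendix A. Proof of Lemma 2

We use three textbook facts.

- A pointwise bounded sequence of convex functions on $\mathbb R^2$ has a subsequence converging pointwise to a finite convex function [11, Theorem 10.9].
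- If $Z$ and $Z^1,\dots,Z^n$ are square-integrable functions of $n$ independent variables, and $Z^i$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^i)^2$ (Efron–Stein [1, Theorem 3.1]).
- The standard Gaussian matrix $\Xi$ with rows $\xi_i^\top$ satisfies $\mathbb E\|\Xi\|^2\le K(n+p)$ [13, Theorem 4.4.5]. Hence the matrix $W$ with rows $w_i^\top$ satisfies $\mathbb E\|W\|^2\le Kn$.

Suppose also that $\|\theta\|\le r$ and that, given the indicators $(\chi_j)$, $\theta$ is independent of $\xi_i$. Then $w_i^\top\theta$ is conditionally Gaussian with bounded mean and variance, so

$$\mathbb E\big[e^{k|w_i^\top\theta|}\,\big|\,(\chi_j)\big]\le K_{k,r}\qquad\text{for every }k>0. \tag{8}$$

**Step 1: Convergence.** Fix $(s,b)$; constants in this step may depend on this point. Let $m_i=w_i^\top(u+sv)+b\chi_i$ be the $i$th margin at the minimiser $u$ of (4). Delete the $i$th summand from (4), keeping the factor $1/n$. Call the new minimum $V_n^i$, and let $m_i^\circ$ be the $i$th margin at the new minimiser. Inserting each minimiser in the other problem gives

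$$0\le L(m_i)\le n(V_n-V_n^i)\le L(m_i^\circ). \tag{9}$$

The new minimiser does not depend on sample $i$, so $\mathbb EL(m_i^\circ)^2\le K$ by (3) and (8). Efron–Stein gives $\operatorname{Var}V_n\le K/n$. Since $L$ is strictly decreasing, (9) also gives $m_i\ge m_i^\circ$, and so

$$\mathbb E\,e^{k(m_i)_-}\le K_k\qquad\text{for every }k>0. \tag{10}$$

Taking $u=0$ in (4) shows that the non-negative convex functions $\mathbb EV_n$ are pointwise bounded. Along a subsequence they converge to a finite convex function $V$. The variance bound then gives $V_n\to V$ in probability at each point.

**Step 2: Saturation.** Let $|s|\le2B$ and $b\ge0$. Let $V_n(s,\infty)$ be the minimum in (4) with all poisoned summands deleted, and let $u$ be its minimiser. For $b'\ge b$,

$$V_n(s,\infty)\le V_n(s,b')\le V_n(s,b)\le V_n(s,\infty)+\frac1n\sum_i\chi_iL\big(b+w_i^\top(u+sv)\big).$$

Separating $|x|\le b/2$ from $|x|>b/2$ and using (3), we have

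$$L(b+x)\le L(b/2)+Ke^{(C_1+2)|x|-b}.$$

Given the indicators, $u$ is independent of the poisoned samples. Hence (8) yields

$$\mathbb E\big[V_n(s,b)-V_n(s,\infty)\big]\le L(b/2)+Ke^{-b}=T(b), \tag{11}$$

with $K$ independent of $s$, $b$ and the subsequence. This proves (a).

**Step 3: Symmetry.** Fix $(s,b)$ and $\delta>0$. Along a further subsequence, which does not change $V$, we construct deterministic orthogonal matrices $Q$ with

$$Qv=-v,\qquad\|Q\mu-\mu\|\to0,\qquad\|QC^{1/2}Q^\top-C^{1/2}\|\le\delta+o(1). \tag{12}$$

*The reflection.* Let $[0,M]$ contain the spectrum of $C$ for all $n$, and define probability measures on it by $\int f\,d\nu_n=v^\top f(C)v$. We may assume that $\nu_n\to\nu$ weakly. Cover $[0,M]$ by finitely many disjoint intervals $I_j$ of length at most $\delta^2$ whose endpoints are not atoms of $\nu$. Let $P_j=\mathbf 1_{I_j}(C)$ and $v_j=P_jv$, so that $\|v_j\|^2\to\nu(I_j)$.

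For any polynomial $q$, Assumption 2 gives $\mu^\top q(C)v\to0$. Therefore

$$\limsup_n|\mu^\top v_j|\le K\lim_n\|v_j-q(C)v\|=K\|\mathbf 1_{I_j}-q\|_{L^2(\nu)}.$$

Polynomials are dense in $L^2(\nu)$, so $\mu^\top v_j\to0$. The $v_j$ are mutually orthogonal and sum to $v$, so the reflection

$$H=I-2\sum_{j:\,\nu(I_j)>0}\frac{v_jv_j^\top}{\|v_j\|^2}$$

satisfies $\|Hv+v\|\to0$ and $\|H\mu-\mu\|\to0$. It commutes with every $P_j$, and $C^{1/2}$ is within $\delta/2$ of a linear combination of the $P_j$. Thus $\|HC^{1/2}H-C^{1/2}\|\le\delta$. The plane rotation taking $Hv$ to $-v$ is within $\|Hv+v\|$ of the identity. Composing it with $H$ gives (12).

*The comparison.* Let $W'$ have rows $w_i'^\top$, where

$$w_i'=(1-2\chi_i)Q\mu+QC^{1/2}Q^\top\xi_i,$$

and let $V_n'$ be the corresponding profile. The pairs $(\chi_i,Q^\top w_i')$ have the same joint law as the pairs $(\chi_i,w_i)$. Since $Q^\top U=U$ and $Q^\top v=-v$, it follows that $\mathbb EV_n'(s,b)=\mathbb EV_n(-s,b)$.

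Let $u,u'$ be the minimisers for $V_n(s,b)$ and $V_n'(s,b)$, and put $\ell=(L'(m_i))_{i\le n}$. Bound each loss below by its tangent at $m_i$, and the regulariser by its tangent at $u$:

$$V_n'(s,b)-V_n(s,b)\ \ge\ \frac1n\ell^\top(W'-W)(u'+sv)+\Big(\frac1nW^\top\ell+\lambda u\Big)^{\!\top}(u'-u).$$

The last term is non-negative, by first-order optimality of $u$ on the convex set $U$. By (3) and (10), $\mathbb E\|\ell\|^2\le Kn$. By (12) and the bound on $\|\Xi\|$, $\mathbb E\|W'-W\|^2\le Kn(\delta+o(1))^2$. Taking expectations, applying Cauchy–Schwarz and letting $n\to\infty$ gives

$$V(-s,b)-V(s,b)\ge-K\delta,$$

where $K$ depends on $(s,b)$ but not on $\delta$. Let $\delta\to0$, and then exchange $s$ and $-s$. This proves (b).

**Step 4: Initial descent.** Fix $\alpha>0$. Let $u$ be the minimiser for $V_n(0,0)$, and put $(m,y,\chi)=(w_1^\top u,\,w_1^\top v,\,\chi_1)$. For $0<s\le1$, insert $u$ in (4) at the two points $(\pm s,\alpha s)$ and average. By (b) and exchangeability of the samples,

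$$V(s,\alpha s)-V(0,0)\le\liminf_n\mathbb ED_s,$$

where

$$D_s=\tfrac12L\big(m+s(\alpha\chi+y)\big)+\tfrac12L\big(m+s(\alpha\chi-y)\big)-L(m).$$

We have $\mathbb Em^2=\mathbb E\|Wu\|^2/n\le K$ and $\mathbb Ey^2\le K$. Along a further subsequence, $(m,y,\chi)$ therefore converges in law to a finite limit $(m_*,y_*,\chi_*)$. Let $D_s^*$ be $D_s$ evaluated at this limit.

The bound $|D_s|\le Ke^{C_1(m_-+|y|)}$, together with (8) and (10), shows that $D_s$ is bounded in $L^2$. Hence $D_s^*$ is integrable and $\mathbb ED_s\to\mathbb ED_s^*$.

As a function of $s$, $D_s^*$ is convex and vanishes at $0$. So $D_s^*/s$ decreases to $\alpha\chi_*L'(m_*)$ as $s\downarrow0$. By monotone convergence,

$$\lim_{s\downarrow0}\frac{V(s,\alpha s)-V(0,0)}{s}\le\alpha\,\mathbb E[\chi_*L'(m_*)]<0,$$

because $L'<0$ everywhere and $\mathbb P(\chi_*=1)=\phi>0$. This proves (c). ∎

## Appendix B. Proofs of the extensions

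### B.1 Proof of Proposition 3

We use [8, Lemma 1]: random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets.

Put $V(s,\infty)=\lim_{b\to\infty}V(s,b)$. By (11) and Markov's inequality, $V_n(s,\infty)\to V(s,\infty)$ in probability for $|s|<2B$. Apply the quoted lemma to $V_n$ and to $V_n(\cdot,\infty)$. For $b\ge b_0$, both $V_n(s,b)$ and $V(s,b)$ lie between their values at $b_0$ and at $\infty$, and the two values of $V$ differ by at most $T(b_0)$. Since $T(b_0)\to0$ as $b_0\to\infty$,

$$\Delta_n:=\sup_{|s|\le B,\ b\ge0}|V_n(s,b)-V(s,b)|\to0\quad\text{in probability}.$$

Write $h=v^\top\hat\theta(\alpha)$ and $g=g(\alpha)$. Then $\hat G_\alpha(h)\le \hat G_\alpha(g)\le G_\alpha(g)+\Delta_n$. If $h\ge0$, strong convexity gives

$$\hat G_\alpha(h)\ge G_\alpha(g)+\tfrac\lambda2(h-g)^2-\Delta_n.$$

If $h<0$, then $V_n(h,\alpha h)\ge V_n(h,0)\ge V(0,0)-\Delta_n$, so

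$$\hat G_\alpha(h)\ge G_\alpha(0)+\tfrac\lambda2h^2-\Delta_n\ge G_\alpha(g)+\tfrac\lambda2(g^2+h^2)-\Delta_n.$$

In both cases $(h-g)^2\le8\Delta_n/\lambda$, simultaneously for all $\alpha$. Since $|h|\le B$, the mean $\mathbb Eh$ also converges uniformly to $g$.

Both $h$ and $\mathbb Eh$ are continuous in $\alpha$, by the three-point argument of Section 3.1 and bounded convergence. Any continuous function uniformly within $\frac13\max g$ of $g$ attains its maximum in $(0,\infty)$. Every subsequence has a further subsequence to which this applies, so the last two claims hold along the full sequence. ∎

### B.2 Proof of Proposition 4

Let $s>0$ and $b=\alpha s$, and let $u$ be the minimiser for $V_n(0,b)$. As in Step 4, $\mathbb E(w_1^\top u)^2\le K$, uniformly in $b$. By Chebyshev's inequality there is a constant $K_0$ with

$$\mathbb P(\chi_1=1,\ w_1^\top u\le K_0)\ge\phi/2.$$

Insert $u$ in (4) at $(\pm2s,2b)$ and average. Since $L'$ is Lipschitz, the averaged move from $0$ to $\pm2s$ costs at most $Ks^2$ in expectation. By convexity, raising the intercept from $b$ to $2b$ lowers each poisoned loss by at least $b|L'(w_i^\top u+2b)|$. Using also $V(s,b)\ge V(0,b)$, we obtain

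$$G_\alpha(2s)-G_\alpha(s)\le V(2s,2b)-V(0,b)+\tfrac{3\lambda}2s^2\le\frac{Kb^2}{\alpha^2}-\frac\phi2\,b\,|L'(2b+K_0)|.$$

Whenever the right side is negative, convexity gives $g(\alpha)>s=b/\alpha$. For large $\alpha$, it is negative in case (i) when $b=c'\alpha^{2/(2+\epsilon)}$ with $c'>0$ small, and in case (ii) when $b=\log\alpha/(2C_5)$. ∎
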